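# A SHORT CONVERGENCE PROOF FOR HYBRID DETERMINISTIC-STOCHASTIC GRADIENT LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of He and Xin that the interpolated iterates of hybrid deterministic-stochastic gradient Langevin dynamics converge weakly to the Langevin diffusion. A single estimate, obtained from the inequalities of Doob and Gronwall, replaces their moment bounds, tightness in path space and martingale problem. The original argument leaves the initial law of the limit unsettled. With no stability assumption, we show that this law exists and is the posterior for almost every data set, and for every data set with bounded likelihoods. An example shows that exceptional data sets do occur.

**Key words:** Langevin dynamics, Stochastic gradient, Coupling, Relative entropy.

**AMS Subject Classification.** 60F17, 60J60, 65C05.

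## 1. Introduction.

This paper concerns the convergence of Langevin algorithms that estimate the gradient from a random batch of the data. Such algorithms were introduced for Bayesian learning in [1]. He and Xin [2] let the batch size grow with the iteration. Their main result, [2, Theorem 3.4], asserts that for Lipschitz gradients the interpolated iterates, viewed from the $k$th step onward, converge weakly to the Langevin diffusion as $k\to\infty$.

Several proofs of related statements are now available. Under a Lyapunov condition, [3] obtained moment bounds, consistency and a diffusion limit. In [4] the algorithm is coupled to the diffusion through an intermediate Picard process, using moment estimates for the iterates, bounded noise variance, and further conditions on the drift and the steps. The closest argument to ours, and the simplest we know, is that of [5, Theorem 2.1] for a continuous-time model of the algorithm. It evaluates the batch error along the exact diffusion, as [6] did for particle systems, and estimates it with three auxiliary lemmas and a second time grid. We borrow that splitting and condition on the whole diffusion path. The batch errors then become independent, centered and bounded, so no preliminary estimate is needed. Lemma 3.2 and Step 1 of Theorem 3.3 below replace all of [2, Section 3].

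A separate question is whether the starting points $\theta_k$ of the shifted processes converge in law. The theorem requires this, but the proof in [2] does not supply it. The moment bound [2, Lemma 3.2] covers only a bounded time interval, and a martingale problem determines a process only once its initial law is given. We show that the assertion, for the whole sequence and under the original assumptions, holds for almost every data set and for every data set with bounded likelihoods. For an arbitrary data set with a proper posterior it holds exactly when $\{\theta_k\}$ is tight. Tightness can fail, so the assertion cannot be proved for all data sets.

For this second part we use relative entropy. Under smoothness alone, [7] proved in this way that the time-averaged laws of the full gradient algorithm converge. Entropy bounds under additional conditions on the gradient noise appear in [7, 8, 9]. Our use of Girsanov's theorem follows [10], and treating part of a step as a transport of the law is familiar from [11]. Lemma 3.5 adapts the known fact that a Lipschitz score is sub-Gaussian; see [12, Lemma 4]. The passage from finite to infinite time is the usual one for asymptotic pseudotrajectories [13, 4].

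Section 2 describes the algorithm and recalls some facts about the diffusion. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 closes with remarks.

## 2. Preliminary Results.

Let $p(\theta)$ be a positive prior probability density on $\mathbb R^r$. Let $p(x|\theta)$ be a positive, jointly measurable probability density in $x$ with respect to a $\sigma$-finite measure. "Almost every data set" $X=(x_1,\dots,x_N)$ refers to the $N$-fold product of that measure. The posterior is $\pi(\theta)\propto p(\theta)\prod_i p(x_i|\theta)$, and its Langevin diffusion is

$$d\theta(t)=b(\theta(t))\,dt+dW(t),\qquad b=\frac12\Big(\nabla\log p+\sum_{i=1}^N\nabla\log p(x_i|\cdot)\Big).\tag{2.1}$$

Starting from a fixed $\theta_0$, the hybrid algorithm is

$$\theta_{k+1}=\theta_k+\varepsilon_kb_k(\theta_k)+\sqrt{\varepsilon_k}\,\eta_k,\qquad b_k=\frac12\Big(\nabla\log p+\frac N{n_k}\sum_{i\in B_k}\nabla\log p(x_i|\cdot)\Big).\tag{2.2}$$

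(The summand $\theta_k$ is omitted by misprint in [2, (2.5)].) Here $\eta_k$ is standard normal, and $B_k$ is a uniform sample of prescribed size $n_k\in\{1,\dots,N\}$, drawn with or without replacement. All the $B_k$ and $\eta_k$ are independent. In particular $Eb_k(u)=b(u)$ for each $u$. The steps are positive, with

$$\sum_k\varepsilon_k=\infty,\qquad\sum_k\varepsilon_k^2<\infty.\tag{2.3}$$

Suppose that $b$ is $L$-Lipschitz. For every continuous path $w$ with $w(0)=0$, the equation $y(t)=u+\int_0^tb(y(s))\,ds+w(t)$ has a unique solution. By Gronwall's inequality, the *solution map* $(u,w)\mapsto y$ is continuous for locally uniform convergence. This is all that the diffusion limit requires.

To identify the initial law we also use three classical facts about (2.1). Assume that $\pi$ is proper, and let $P_t$ be the transition kernel. Write $H(Y|\nu)$ for the relative entropy of the law of $Y$ with respect to $\nu$.

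*Invariance.* We have $\pi P_t=\pi$. For smooth $b$, see [14, Theorem 2.1]. The Lipschitz case follows by convolving $\log\pi$ with a narrow centered Gaussian, which changes $\log\pi$ and $b$ by uniformly small amounts.

*Girsanov's inequality.* If $dY=\beta\,dt+dW$ with $Y$ and $\beta$ adapted, then for any probability measure $\nu$,

$$H(Y(t)|\nu P_t)\le H(Y(0)|\nu)+\frac12E\int_0^t|\beta(s)-b(Y(s))|^2ds.\tag{2.4}$$

Indeed, for adapted $a$ the entropy of $W+\int_0^\cdot a$ relative to Wiener measure is at most $\frac12E\int|a|^2$ [15, Proposition 1]. Apply this conditionally on $Y(0)$ with $a=\beta-b(Y)$, and use the chain rule. The solution map sends $(Y(0),W+\int_0^\cdot a)$ to $Y$ and cannot increase relative entropy.

*Ergodicity.* As $t\to\infty$,

$$d_t(u):=\sup_A|P_t(u,A)-\pi(A)|\ \text{ decreases to }0,\text{ uniformly for bounded }u.\tag{2.5}$$

To check this, add $(1-s)(v-u)$ at time $s$ to the solution started at $u$, as in [16]. Then (2.4) bounds the entropy of $P_1(u,\cdot)$ relative to $P_1(v,\cdot)$ by $\frac12(1+L)^2|u-v|^2$. These measures are therefore mutually equivalent. Doob's theorem [17, Theorem 1] states that such a chain converges in total variation to its invariant probability from every starting point. By Pinsker's inequality the $d_t$, $t\ge1$, share a Lipschitz constant, which gives local uniformity. Monotonicity follows from invariance.

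## 3. Coupling method.

We compare the algorithm with a diffusion driven by the same noise, under the following condition.

**Assumption A.** The functions $\nabla\log p(\theta)$ and, for each $x$, $\nabla\log p(x|\theta)$ are Lipschitz in $\theta$.

**REMARK 3.1.** *This follows from Assumption A of [2], since $\nabla\log p(x|\theta)=\nabla\log p(\theta|x)-\nabla\log p(\theta)$. Only finitely many functions occur as $b_k$. Hence there is $L\ge1$ such that $b$ and all $b_k$ are $L$-Lipschitz and bounded in norm by $L(1+|\theta|)$.*

As in [2], put $t_k=\sum_{j<k}\varepsilon_j$, $m(t)=\max\{k:t_k\le t\}$ and

$$\theta^k(t)=\theta_{m(t_k+t)},\qquad t\ge0.$$

Weak convergence of these processes is understood in the Skorohod space $D^r[0,\infty)$. We may assume that $\sqrt{\varepsilon_k}\eta_k=W(t_{k+1})-W(t_k)$ for a Brownian motion $W$ independent of the batches. Let $Y^k$ solve

$$Y^k(t)=\theta_k+\int_0^tb(Y^k(s))\,ds+W(t_k+t)-W(t_k).\tag{3.1}$$

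For fixed $T>0$, write $\|y\|_T=\sup_{t\le T}|y(t)|$, let $\omega(y,\delta)$ be the modulus of continuity of $y$ on $[0,T]$, and set

$$F_\delta(y)=e^{LT}\Big[\omega(y,\delta)+4L\sqrt{T\delta}\,(1+\|y\|_T)\Big].$$

**LEMMA 3.2.** *Under Assumption A, if $\varepsilon_j\le\delta$ for all $j\ge k$, then*

$$E\big[\,\|\theta^k-Y^k\|_T\ \big|\ Y^k\big]\le F_\delta(Y^k).$$

*Proof.* Write $Y=Y^k$ and $s_j=t_j-t_k$. For $t\le T$ with $s_n\le t<s_{n+1}$, subtract (3.1) at time $s_n$ from the summed recursion (2.2). The Brownian terms cancel, leaving

$$\theta^k(t)-Y(s_n)=\sum_{j=k}^{n-1}\int_{s_j}^{s_{j+1}}\big[b_j(\theta^k(s))-b_j(Y(s))\big]ds+\sum_{j=k}^{n-1}\zeta_j,$$

where $\zeta_j=\int_{s_j}^{s_{j+1}}(b_j-b)(Y(s))\,ds$. With $M=\max_{n:\,s_n\le T}|\sum_{j=k}^{n-1}\zeta_j|$, it follows that

$$|\theta^k(t)-Y(t)|\le\omega(Y,\delta)+M+L\int_0^t|\theta^k(s)-Y(s)|\,ds.$$

Gronwall's inequality gives $\|\theta^k-Y\|_T\le e^{LT}(\omega(Y,\delta)+M)$.

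The path $Y$ is independent of $B_k,B_{k+1},\dots$. Given $Y$, the $\zeta_j$ occurring in $M$ are therefore independent, centered, and bounded by $2L\varepsilon_j(1+\|Y\|_T)$. Their steps satisfy $\sum\varepsilon_j^2\le T\delta$. Doob's inequality yields $E[M^2|Y]\le16L^2T\delta(1+\|Y\|_T)^2$, and the lemma follows. □

### 3.1. Weak Convergence.

**THEOREM 3.3.** *Let Assumption A hold, and let $X$ be any data set.*

(i) *If $\theta_k$ converges in law to $\nu$ along a subsequence, then along it $\theta^k(\cdot)$ converges weakly to the solution $\theta(\cdot)$ of (2.1) with initial law $\nu$. In particular, every weak limit point of $\{\theta^k(\cdot)\}$ solves (2.1).*

(ii) *If $\pi$ is proper, the whole sequence $\theta^k(\cdot)$ converges weakly if and only if $\{\theta_k\}$ is tight in $\mathbb R^r$. The limit is then the stationary solution of (2.1), with initial law $\pi$.*

*Proof.* Step 1: Along the subsequence in (i), $Y^k$ converges weakly to $\theta(\cdot)$, because the solution map is continuous. Since $\varepsilon_k\to0$ and $F_\delta$ is continuous, Lemma 3.2 gives, for every $\delta>0$,

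$$\limsup_kE\big[1\wedge\|\theta^k-Y^k\|_T\big]\le E\big[1\wedge F_\delta(\theta(\cdot))\big].$$

The right side tends to $0$ with $\delta$ by bounded convergence. Hence

$$\|\theta^k-Y^k\|_T\to0\quad\text{in probability, for every }T,\tag{3.2}$$

and $\theta^k(\cdot)$ has the same weak limit as $Y^k$. Conversely, weak convergence of $\theta^k(\cdot)$ implies that of $\theta^k(0)=\theta_k$. This proves (i) and the necessity in (ii).

Step 2: Let $\{\theta_k\}$ be tight. Every subsequence has a further one to which Step 1 applies, so (3.2) holds along the whole sequence. Fix $T,R>0$ and a Lipschitz function $g:\mathbb R^r\to[0,1]$. For large $k$ put $j=m(t_k-T)$ and $s=t_k-t_j\in[T,T+1]$. Then $\theta_k=\theta^j(s)$, while $Y^j(s)$ has conditional law $P_s(\theta_j,\cdot)$ given $\theta_j$. Since $j\to\infty$, (3.2) yields

$$\limsup_k\Big|Eg(\theta_k)-\int g\,d\pi\Big|\le\sup_jE\,d_T(\theta_j)\le\sup_{|u|\le R}d_T(u)+\sup_jP(|\theta_j|>R).$$

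Let $T\to\infty$, using (2.5), and then $R\to\infty$. Thus $\theta_k$ converges in law to $\pi$, and (i) finishes the proof. □

**REMARK 3.4.** *So far, square summability has been used only through $\varepsilon_k\to0$. A constant positive definite preconditioner $A$, as in [2, Remark 3.5], is covered by the change of variables $\theta\mapsto A^{-1/2}\theta$.*

### 3.2. Tightness.

It remains to verify tightness. In place of a drift condition, we use the fact that the prior and the likelihood are probability densities. Put

$$V(u)=|\nabla\log p(u)|^2+\sum_{i=1}^N|\nabla\log p(x_i|u)|^2.$$

Call $X$ *regular* if $\pi$ is proper and $\int e^{cV}d\pi<\infty$ for some $c>0$.

**LEMMA 3.5.** *Under Assumption A, almost every data set is regular. So is every data set for which the functions $p(x_i|\cdot)$ are bounded.*

*Proof.* For an integer $n\ge1$, write $\tilde q(u)=Eq(u+\eta/\sqrt n)$ with $\eta$ standard normal. If $\nabla\log q$ is $n$-Lipschitz, then $q(u+v)\ge q(u)\exp(v\cdot\nabla\log q(u)-n|v|^2/2)$. Averaging over $v=\eta/\sqrt n$ gives

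$$q(u)\,e^{|\nabla\log q(u)|^2/(4n)}\le2^{r/2}\,\tilde q(u).$$

For $n$ large, depending on $X$, this applies to the prior and to all $N$ likelihoods. Multiplying and integrating,

$$\int e^{V(u)/(4n)}p(u)\prod_ip(x_i|u)\,du\le2^{r(N+1)/2}\int\tilde p(u)\prod_i\tilde p(x_i|u)\,du.$$

The last integral is finite if the likelihoods are bounded. In general its integral over $X$ equals $1$, since $\tilde p(\cdot)$ and $\tilde p(\cdot|u)$ are again probability densities. So for almost every $X$ it is finite for all $n$. □

**THEOREM 3.6.** *Under Assumption A, for every regular data set, and hence for almost every data set, $\theta^k(\cdot)$ converges weakly to the stationary solution of (2.1). In particular, $\theta_k$ converges in law to the posterior.*

*Proof.* By Theorem 3.3 we need only tightness, which we obtain by bounding $H_k=H(\theta_k|\pi)$. For $k\ge1$ this number is finite: $\theta_k$ has a bounded density and a finite second moment, and $|\log\pi|$ grows at most quadratically. Take $k\ge1$ so large that $\varepsilon=\varepsilon_k\le1/(4L)$, and put $\xi=b_k-b$. Below, $K$ denotes constants independent of $k$. Note that $|b|^2+|\xi|^2\le KV$.

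Step 1: Apply the batch error alone, setting $Z=\theta_k+\varepsilon\xi(\theta_k)$. For each batch, $\varepsilon\xi$ is $\frac12$-Lipschitz, so $u\mapsto u+\varepsilon\xi(u)$ is a bi-Lipschitz bijection. Changing variables for each batch and using convexity of relative entropy, we get

$$H(Z|\pi)\le H_k+E\big[\log\pi(\theta_k)-\log\pi(Z)\big]-E\log\det\big(I+\varepsilon\nabla\xi(\theta_k)\big).$$

Since $\nabla\log\pi=2b$, the expression in square brackets is at most $-2\varepsilon\,b(\theta_k)\cdot\xi(\theta_k)+L\varepsilon^2|\xi(\theta_k)|^2$. The logarithmic series gives $-\log\det(I+A)\le-\operatorname{tr}A+r\|A\|^2$ for $\|A\|\le\frac12$. Both linear terms have mean zero, because $\xi$ is centered and independent of $\theta_k$. Hence

$$H(Z|\pi)\le H_k+K\varepsilon^2\big(1+EV(\theta_k)\big).$$

Step 2: The process $Y(s)=Z+s\,b(\theta_k)+W(t_k+s)-W(t_k)$ satisfies $Y(\varepsilon)=\theta_{k+1}$. For $s\le\varepsilon$ we have $E|Y(s)-\theta_k|^2\le K\varepsilon^2EV(\theta_k)+r\varepsilon$. By (2.4) with $\nu=\pi$,

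$$H_{k+1}\le H(Z|\pi)+\frac{L^2}2\int_0^\varepsilon E|Y(s)-\theta_k|^2ds\le H_k+K\varepsilon^2\big(1+EV(\theta_k)\big).\tag{3.3}$$

Step 3: For $f\ge0$, Jensen's inequality gives the standard bound

$$Ef(\theta_k)\le H_k+\log\int e^fd\pi.\tag{3.4}$$

With $f=cV$, this turns (3.3) into $1+H_{k+1}\le(1+K\varepsilon_k^2)(1+H_k)$. By (2.3), $\sup_{k\ge1}H_k<\infty$. Finally, let $\lambda_R=-\log\pi(|u|>R)$ and take $f=\lambda_R1_{\{|u|>R\}}$ in (3.4). Then

$$P(|\theta_k|>R)\le\frac{H_k+\log2}{\lambda_R},$$

which tends to $0$ uniformly in $k\ge1$ as $R\to\infty$. □

## 4. Examples.

The following examples show the scope of the theorems. They are not used in the proofs.

### 4.1. Logistic regression.

Consider binary or multinomial logistic regression with a Gaussian prior, the models of [2, Section 4]. The log-likelihoods have bounded Hessians, and the likelihoods are at most $1$. Theorem 3.6 therefore applies to every data set and every schedule of batch sizes. The same is true for heavy-tailed priors such as the Cauchy distribution.

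### 4.2. An exceptional data set.

We show that Assumption A, (2.3) and a proper posterior do not imply tightness. Let $r=1$, $N=2$ and $n_k=1$.

*The model.* For integers $j\ge4$, put $b(u)=j^2-u$ on $I_j=[j^2-3j/2,\ j^2+j/4]$. The gap between $I_j$ and $I_{j+1}$ has length at least $j/8$. Give $b$ the value $-50j$ at its midpoint, set $b(0)=0$, interpolate linearly, and extend to an odd function. Then $b$ is Lipschitz. Its integral is at most $9j^2/8$ over $I_j$ and at most $-3j^2$ over the next gap. Hence $G(u)=\int_0^ub\le K-c|u|^{3/2}$ for some $c>0$.

Take $p(\theta)\propto e^{-\theta^2}$ and normal observations with mean $\theta$ and variance $1$. Redefine the likelihood at two points by

$$p(x_1|\theta)=c_1e^{G(\theta)+\theta^2},\qquad p(x_2|\theta)=c_2e^{G(\theta)},$$

choosing $c_1,c_2$ so that the marginal density $p(x)$ is unchanged. Assumption A holds, also in the form stated in [2]. For $X=(x_1,x_2)$ the posterior $\pi\propto e^{2G}$ is proper, and $b_k(u)=b(u)\pm u$ with independent fair signs.

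*The steps.* Run rounds $n=n_*,n_*+1,\dots$, where $n_*$ is large and even. Round $n$ consists of one long step $2/n$ followed by $n^4$ short steps $4/n^4$, so (2.3) holds. Let $J_n$ be $n_*/2$ plus the number of plus signs in the long steps before round $n$. Start at $\theta_0=J_{n_*}^2$. Call round $n$ *good* if its starting point $u$ satisfies

$$|u-J_n^2|\le J_n/10,\qquad\text{and}\qquad|2J_n/n-1|\le1/10.$$

The first round is good. By Hoeffding's inequality, the second condition fails with probability at most $2e^{-n/200}$.

*The escape.* Suppose round $n$ is good, and write $J=J_{n+1}$. After the long step, the displacement from $J^2$ is

$$z_0=(u-J_n^2)-J_n\pm(2J_n/n-1)J_n+O(1)+\sqrt{2/n}\,\eta.$$

Thus $z_0\in[-1.3J,0]$ except with probability $O(n^{-2})$.

While the iterate remains in $I_J$, a short step sends the displacement $z$ to $\rho z+\zeta$. Here $\rho=1-4/n^4$, and $\zeta$ is a martingale difference with conditional variance $O(n^{-4})$. By Doob's inequality, the partial sums of the $\zeta$, stopped on exit from $I_J$, stay within $J/40$ of zero except with probability $O(n^{-2})$. On that event, summation by parts gives $|z_i-\rho^iz_0|\le J/20$ up to and including the exit time. So no exit occurs, and the round ends with $|z|\le(1.3e^{-4}+0.05)J<J/10$.

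The probability that round $n$ is good and round $n+1$ is not is therefore $O(n^{-2})$, with a constant independent of $n_*$. For large $n_*$, all rounds are good with probability at least $\frac12$. On that event their starting points tend to infinity. Hence $\{\theta_k\}$ is not tight, and $\theta^k(\cdot)$ does not converge weakly.

## 5. Remarks.

The convergence theorem of [2] has two parts. The diffusion limit follows from one estimate, because the comparison diffusion is independent of the future batches. Convergence of the initial laws follows from the ergodicity of the diffusion, once one knows that a step multiplies $1+H_k$ by at most $1+K\varepsilon_k^2$. Neither part needs convexity, dissipativity, bounded gradient noise, or monotonicity of the steps or batch sizes.

The steps in Section 4.2 satisfy the two conditions imposed in [2] but are not monotone. We have not settled whether tightness can fail for monotone steps. By Theorem 3.6, it can do so only on a null set of data.
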